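# Penultimate Approximations to the Tail Empirical Distribution Function with Application to Tests for Every Extreme Value Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. observations from an extreme value domain of attraction, we prove a weighted Gaussian approximation to the tail empirical distribution function in which the shape of the centering generalized Pareto law may depend on the sample size. No second order condition is assumed. We determine exactly which nondecreasing weights, and which nondecreasing intermediate numbers $k_n$ of upper order statistics, are admissible. For normal samples the range grows from $k_n=O(\log^2n)$ to $k_n=O(\log^4n)$. When the centering error is asymptotically negligible, we obtain Cramér–von Mises type tests for every real extreme value index, one of them with a standard normal limit.

*AMS Subject Classification:* primary 62G30, 62G32; secondary 62G10

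*Key words:* Chibisov–O'Reilly weight, domain of attraction, penultimate approximation, tail empirical distribution function

## 1 Introduction

Weighted approximations reduce the asymptotics of many statistics to calculations with Brownian motion. For the uniform empirical process, the admissible weights are known from Chibisov (1964), O'Reilly (1974) and Csörgő et al. (1986); for the uniform tail process see Einmahl (1997). For more general distributions, Drees (1998) treated the tail empirical quantile function, and Drees, de Haan and Li (2006), henceforth DHL, treated the tail empirical distribution function (d.f.). Our aim is to find the exact scope of the latter approximation.

Let $X_1,\dots,X_n$ be i.i.d. with d.f. $F$, empirical d.f. $F_n$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Write $\bar F=1-F$, $\bar F_n=1-F_n$ and $U(t)=F^{\leftarrow}(1-1/t)$. For $\theta=(\xi,a,b)\in\mathbb R\times(0,\infty)\times\mathbb R$ and $s>0$ put
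$$g_\xi(s):=\int_s^1x^{-\xi-1}dx=\frac{s^{-\xi}-1}{\xi},\qquad Q_\theta(s):=b+a\,g_\xi(s).$$
Throughout, $F$ lies in the domain of attraction $D(G_\gamma)$ for some $\gamma\in\mathbb R$. That is, for some positive function $\tilde a$,
$$\lim_{t\to\infty}t\bar F\big(U(t)+\tilde a(t)g_\gamma(s)\big)=s,\qquad s>0.\tag{1.1}$$
The integers $k=k_n$ are always intermediate, meaning $k\to\infty$ and $k/n\to0$. We fix $s_0>1$ and study
$$Z_n(s;\theta):=\sqrt k\Big(\frac nk\bar F_n\big(Q_\theta(s)\big)-s\Big),\qquad 0<s\le s_0.\tag{1.2}$$

DHL assume the second order condition
$$\lim_{t\to\infty}\frac1{\tilde A(t)}\Big(\frac{U(tx)-U(t)}{\tilde a(t)}-\frac{x^\gamma-1}{\gamma}\Big)=\int_1^xy^{\gamma-1}\int_1^yw^{\rho-1}dw\,dy,\qquad x>0,\tag{1.3}$$
with $\tilde A(t)\to0$ and $\rho\le0$. They use suitable versions $a,b,A$ of $\tilde a,U,\tilde A$ and an explicit function $\Psi(s)=O(s(1+\log^2s))$. Put $\theta_n^0=(\gamma,a(n/k),b(n/k))$. If $\sqrt kA(n/k)=O(1)$, their Theorem 2.1 provides Brownian motions $W_n$ such that, for all $\epsilon>0$,
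$$\sup_{0<s\le s_0}s^{-1/2+\epsilon}\big|Z_n(s;\theta_n^0)-W_n(s)-\sqrt kA(n/k)\Psi(s)\big|\xrightarrow{P}0,\tag{1.4}$$
unless $\gamma=\rho=0$, where they obtain a weaker weight. For $\gamma>-1/2$ they deduce a test of the extreme value condition.

That test was studied further by Hüsler and Li (2006). The quantile based test of Dietrich et al. (2002) covers all $\gamma$, but it needs $U(\infty)>0$ and a second order condition. Chen et al. (2021) give probability bounds for the error in (1.4) when $\rho<0$. Bobbia et al. (2019) couple the exceedances with a sample from the limiting Pareto law.

All these results compare the tail with a generalized Pareto law of shape $\gamma$. We allow a shape $\gamma_n\to\gamma$. This *penultimate* idea goes back to Fisher and Tippett (1928). For smooth $F$, its accuracy was analyzed by Gomes and de Haan (1999), Kaufmann (2000) and Worms (2002), and Diebolt et al. (2003) combined it with probability weighted moment estimators. Applied to (1.2), without smoothness assumptions, it leads to the following results.

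1. Condition (1.3) and the bound on $\sqrt kA(n/k)$ are replaced by a weaker condition on the distance from the tail of $F$ to the whole generalized Pareto family. For nondecreasing $k_n$ the new condition is necessary and sufficient.
2. The function $s^{1/2-\epsilon}$ can be replaced by any Chibisov–O'Reilly weight, and by no other nondecreasing weight. On $[c_n/k,s_0]$ with $c_n\to\infty$, even $\epsilon=0$ is allowed.
3. The case $\gamma=\rho=0$ is no longer an exception, even in (1.4).
4. If the centering error is negligible, the approximation with estimated parameters and the tests extend to all $\gamma\in\mathbb R$, provided the location is estimated suitably.

The results are stated in Section 2. Section 3 contains the deterministic step, which joins local Pareto fits into a single one. Section 4 treats the empirical d.f., and Section 5 treats estimated parameters and the tests.

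## 2 Main results

We measure the distance to the generalized Pareto family by
$$d(t):=\inf_\theta\sup_{0<s\le s_0}\big|t\bar F(Q_\theta(s))-s\big|,\qquad d_\kappa(t):=\sup_{x\ge1}x^{-\kappa}d(tx),\quad 0<\kappa<\tfrac12 .$$
Both tend to $0$ by (1.1) and monotonicity.

Let $\sigma_n:=1/(k\log k)$. For nonrandom $\theta_n=(\gamma_n,a_n,b_n)$ define
$$z_n(s):=\frac nk\bar F(Q_{\theta_n}(s)),\qquad \mu_n(s):=\sqrt k\,(z_n(s)-s)\,1_{\{s\ge\sigma_n\}}.$$
We call $(\theta_n)$ a *fit* if, for some $\lambda\in(1/2,1)$,
$$\varepsilon_n:=\sup_{0<s\le s_0}s^{-\lambda}|\mu_n(s)|\tag{2.1}$$
is bounded, and an *unbiased fit* if $\varepsilon_n\to0$.

A *weight* is a positive nondecreasing function $q$ on $(0,s_0]$. The Chibisov–O'Reilly class $\mathcal Q$ consists of the weights with
$$\int_0^1s^{-1}\exp\big(-cq^2(s)/s\big)ds<\infty\quad\text{for all }c>0 .$$
For a Brownian motion $W$, a weight belongs to $\mathcal Q$ if and only if $W(s)/q(s)\to0$ a.s. as $s\downarrow0$ (Csörgő et al. (1986), Section 3). In particular $q(s)/\sqrt s\to\infty$ for $q\in\mathcal Q$.

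We call random functions $R_n$ *negligible on* $(0,\bar s]$ if both
$$\sup_{c_n/k\le s\le\bar s}s^{-1/2}|R_n(s)|\xrightarrow{P}0\quad\text{for every sequence }c_n\to\infty,\tag{2.2}$$
$$\sup_{0<s\le\bar s}|R_n(s)|/q(s)\xrightarrow{P}0\quad\text{for every }q\in\mathcal Q.\tag{2.3}$$

**Theorem 2.1.** *Let $F\in D(G_\gamma)$, $\gamma\in\mathbb R$, and let $k_n$ be intermediate.*

*(i) If $\sqrt k\,d_\kappa(n/k)$ is bounded for some $\kappa\in(0,1/2)$, a fit exists. If it tends to $0$, an unbiased fit exists. For nondecreasing $k_n$, one may replace $d_\kappa$ by $d$ in both statements.*

*(ii) There are versions of the sample and Brownian motions $W_n$ such that, for every fit, $\gamma_n\to\gamma$ and*
$$R_n:=Z_n(\cdot\,;\theta_n)-W_n-\mu_n$$
*is negligible on $(0,s_0]$.*

*(iii) For every fit and every choice of Brownian motions, the convergence in (2.2) fails if $c_n$ is a positive constant, and the convergence in (2.3) fails for each weight $q\notin\mathcal Q$.*

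The condition on $k_n$ is needed even for an unweighted approximation.

**Theorem 2.2.** *Let $F\in D(G_\gamma)$, and let $k_n$ be intermediate and nondecreasing.*

*(i) There are (possibly random) $\theta_n$ with $\sup_{0<s\le s_0}|Z_n(s;\theta_n)|=O_P(1)$ if and only if $\sqrt k\,d(n/k)=O(1)$.*

*(ii) There are nonrandom $\theta_n$, versions of the sample and Brownian motions $W_n$ with $\sup_{0<s\le s_0}|Z_n(s;\theta_n)-W_n(s)|\xrightarrow{P}0$ if and only if $\sqrt k\,d(n/k)\to0$.*

*The "only if" parts hold without monotonicity of $k_n$.*

The theorem of DHL follows in a stronger form.

**Corollary 2.1.** *Assume (1.3) for some $\gamma\in\mathbb R$ and $\rho\le0$. Then $d_\kappa(t)=O(|A(t)|)$. If $\sqrt kA(n/k)=O(1)$, then $(\theta_n^0)$ is a fit and $Z_n(\cdot\,;\theta_n^0)-W_n-\sqrt kA(n/k)\Psi$ is negligible on $(0,s_0]$. In particular, (1.4) also holds for $\gamma=\rho=0$.*

**Remark 2.1.** For $\gamma=\rho=0$, DHL use the factor $\max(s,z_n(s))^{-1/2+\epsilon}$ and state that neither term of the maximum can be used alone. By Corollary 2.1, the term $s$ can. Their Example 3.1 is not affected, since it concerns the deterministic tail far beyond the largest observation.

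To see how much is gained in the range of $k_n$, suppose that $V(u):=U(e^u)$ is eventually $C^3$ with $V'>0$, and that the von Mises condition
$$\phi(u):=V''(u)/V'(u)\to\gamma\qquad(u\to\infty)\tag{2.4}$$
holds.

**Proposition 2.1.** *(i) Assume (2.4), and let $t\mapsto|\phi'(\log t)|$ be regularly varying. Then $d(t)\asymp d_\kappa(t)\asymp|\phi'(\log t)|$. Hence a fit (an unbiased fit) exists if and only if $\sqrt k\,\phi'(\log(n/k))$ is bounded (tends to $0$).*

*(ii) Assume (2.4), with $\phi$ eventually convex or eventually concave. Then an unbiased fit exists for every intermediate $k_n=O(\log^2n)$.*

*(iii) Let $k_n$ be intermediate with $k_n/\log^2n$ unbounded. For each $\gamma$ there is an $F$ as in (ii) that has no unbiased fit.*

The order $|\phi'|$ in (i) is familiar from the penultimate literature cited above. In (ii) no rate of convergence in (2.4) is required, so one sequence $k_n$ serves the whole class.

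**Example 2.1.** For the following distributions, (1.3) holds with $\rho=0$ and $|A(t)|\asymp|\phi(\log t)-\gamma|$; see de Haan and Ferreira (2006), Section 2.3.

| $F$ | order of $\phi(u)-\gamma$ | order of $\phi'(u)$ | range of $k_n$ in (1.4) | exact range for a fit |
|---|---|---|---|---|
| $\bar F(x)=e^{-x^\tau}$, $\tau\ne1$ | $u^{-1}$ | $u^{-2}$ | $O(\log^2n)$ | $O(\log^4n)$ |
| $U(t)=t^\gamma\log t$, $\gamma>0$ | $u^{-1}$ | $u^{-2}$ | $O(\log^2n)$ | $O(\log^4n)$ |
| normal | $u^{-1}$ | $u^{-2}$ | $O(\log^2n)$ | $O(\log^4n)$ |
| lognormal | $u^{-1/2}$ | $u^{-3/2}$ | $O(\log n)$ | $O(\log^3n)$ |

In the first two rows, $\phi(u)$ equals $(1/\tau-1)/u$ and $\gamma+\gamma/(\gamma u+1)$. For the normal law with Mills ratio $m$, one has $V'=m(V)$, $\phi=m'(V)$, $\phi'=m''(V)m(V)$ and $V\sim\sqrt{2u}$. Passing from $V$ to $e^V$ replaces $\phi$ by $\phi+V'$. By (3.7) below, no fit with $\gamma_n=\gamma$ exists outside the smaller range.

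We turn to estimated parameters. Let $(\theta_n)$ be an unbiased fit, and let $\hat\gamma_n$ and $\hat a_n>0$ be estimators with
$$\Gamma_n:=\sqrt k(\hat\gamma_n-\gamma_n)=O_P(1),\qquad \alpha_n:=\sqrt k(\hat a_n/a_n-1)=O_P(1).\tag{2.5}$$
Corollary 2.2 shows that such estimators always exist.

For $\gamma<-1/2$, DHL (Remark 2.2) point out that the rate $k^{-1/2}$ for all three parameters is not enough. We therefore estimate the location by weighted least squares,
$$\check b_n:=\sum_{j=1}^kj^{2\hat\gamma_n}\big(X_{n-j+1,n}-\hat a_ng_{\hat\gamma_n}(j/k)\big)\Big/\sum_{j=1}^kj^{2\hat\gamma_n},$$
and, for very short tails, keep the fitted endpoint above the data. With $\hat c_n:=-1/2-\hat\gamma_n$, set
$$b_n^*:=\begin{cases}\check b_n&\text{if }\hat c_n\le0,\\ \max\big(\check b_n,\;X_{n,n}-\hat a_ng_{\hat\gamma_n}(\hat c_n/k)\big)&\text{if }\hat c_n>0.\end{cases}\tag{2.6}$$

Let $x_\gamma:=1$ for $\gamma>-1/2$ and $x_\gamma:=0$ otherwise, and define
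$$L_n(s):=s^{1+\gamma}\int_{x_\gamma}^sx^{-\gamma-1}(\alpha_n-\Gamma_n\log x)\,dx,$$
$$P_\gamma f(s):=\begin{cases}f(s)-(1+2\gamma)s^{1+\gamma}\int_0^1x^{\gamma-1}f(x)\,dx&\text{if }\gamma>-1/2,\\ f(s)&\text{if }\gamma\le-1/2.\end{cases}$$

**Proposition 2.2.** *Let $(\theta_n)$ be an unbiased fit, assume (2.5), and put $\hat\theta_n=(\hat\gamma_n,\hat a_n,\hat b_n)$. For the versions in Theorem 2.1(ii), $Z_n(\cdot\,;\hat\theta_n)-\Xi_n$ is negligible on $(0,1]$ in each of the following cases.*

*(i) $\gamma>-1/2$, $\beta_n:=\sqrt k(\hat b_n-b_n)/a_n=O_P(1)$, and $\Xi_n(s)=W_n(s)+L_n(s)-\beta_ns^{1+\gamma}$.*

*(ii) $\gamma\in\mathbb R$, $\hat b_n=b_n^*$, and $\Xi_n=P_\gamma(W_n+L_n)$.*

Consider the statistics
$$T_{n,\eta}:=\int_0^1Z_n(s;\hat\theta_n)^2s^{\eta-2}ds\quad(\eta>0),\qquad T_{n,0}:=\int_{1/k}^1Z_n(s;\hat\theta_n)^2s^{-2}ds .$$
The first is the statistic of DHL, who need $\gamma>-1/2$, and $\eta\ge1$ if $\gamma=\rho=0$.

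**Theorem 2.3.** *In both cases of Proposition 2.2,*
$$T_{n,\eta}-\int_0^1\Xi_n(s)^2s^{\eta-2}ds\xrightarrow{P}0\quad\text{for all }\eta>0,\qquad\text{and}\qquad\frac{T_{n,0}-\log k}{2\sqrt{\log k}}\xrightarrow{d}N(0,1).$$

For uniform samples, normal limits at the critical weight are classical; see Csörgő and Horváth (1993). The point here is that estimation leaves this limit unchanged for every $\gamma$.

**Corollary 2.2.** *Let $F\in D(G_\gamma)$, $\gamma\in\mathbb R$, have an unbiased fit. Put $x_i:=X_{n-\lceil k/i\rceil+1,n}$, and use $b_n^*$ together with the estimators of Pickands (1975),*
$$\hat\gamma_n=\log_2\frac{x_4-x_2}{x_2-x_1},\qquad\hat a_n=\frac{x_2-x_1}{g_{\hat\gamma_n}(1/2)}$$
*(defined arbitrarily in case of ties). Then (2.5) holds. For $\eta>0$, $T_{n,\eta}$ converges in distribution to a continuous law whose $p$-quantile $c_{p,\eta}(\gamma)$, $0<p<1$, is a continuous function of $\gamma\in\mathbb R$. Consequently*
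$$P\{T_{n,\eta}>c_{p,\eta}(\hat\gamma_n)\}\to1-p,\qquad P\{T_{n,0}>\log k+2\Phi^{-1}(p)\sqrt{\log k}\}\to1-p,$$
*where $\Phi$ is the standard normal d.f.*

For instance, with $k_n=\lceil\log^2n\rceil$ both tests have the nominal asymptotic size at every $F$ in Proposition 2.1(ii). These statements are pointwise in $F$. We do not study power or finite sample accuracy.

## 3 Penultimate Approximation to the Distribution Function

The family $\{Q_\theta\}$ is closed under rescaling of the argument, because
$$Q_\theta(cs)=Q_\theta(c)+ac^{-\xi}g_\xi(s),\qquad c,s>0.\tag{3.1}$$
By (3.1), the map $\theta\mapsto(x_1,x_2,x_4):=(Q_\theta(1),Q_\theta(1/2),Q_\theta(1/4))$ is a diffeomorphism onto the strictly increasing triples. Its inverse is
$$\xi=\log_2\frac{x_4-x_2}{x_2-x_1},\qquad a=\frac{x_2-x_1}{g_\xi(1/2)},\qquad b=x_1.\tag{3.2}$$

**Lemma 3.1.** *If $t_m\to\infty$ and $t_m\bar F(Q_{\theta_m}(s))\to s$ for $s=1,\frac12,\frac14$, then the shape of $\theta_m$ tends to $\gamma$.*

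**Proof.** By (1.1) and monotonicity of $\bar F$, we have $(Q_{\theta_m}(s)-U(t_m))/\tilde a(t_m)\to g_\gamma(s)$ at these three points. Apply (3.2). □

Define $\ell(t)$ like $d(t)$, but with the supremum taken only over $[s_0/16,s_0]$. Put $\ell_\kappa(t):=\sup_{x\ge1}x^{-\kappa}\ell(tx)$, so that $\ell_\kappa\le d_\kappa$.

**Proposition 3.1.** *Let $0<\kappa<1/2$ and $\kappa\ne-\gamma$. There are $C,t_0,\delta_0>0$ such that, whenever $t\ge t_0$ and $\ell_\kappa(t)<\delta\le\delta_0$, some $\theta$ satisfies*
$$|t\bar F(Q_\theta(s))-s|\le C\big(\delta s^{1-\kappa}+\delta^{1/\kappa}\big),\qquad0<s\le s_0 .$$
*In particular, $d_\kappa(t)\le2C\ell_\kappa(t)$ for large $t$.*

The proof sums errors over dyadic scales, as in the theory of slow variation with remainder (Goldie and Smith (1987)). For short tails the location has to be taken from the last scale instead of the first.

**Proof.** By (3.1), we may replace $t$ by $t/s_0$ and assume $s_0=1$ in this proof. The constants in the $O$-terms below depend only on $\gamma$ and $\kappa$, and $\delta_0$ is chosen small relative to them.

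Put $\delta_j:=2^{\kappa j}\delta$, and let $J\ge0$ be the largest integer with $\delta_J\le\delta_0$. For $0\le j\le J$ choose $Q_j=b_j+a_jg_{\xi_j}$ with
$$|2^jt\bar F(Q_j(s))-s|<\delta_j,\qquad 1/16\le s\le1.\tag{3.3}$$
By Lemma 3.1, $|\xi_j-\gamma|\le|\gamma+\kappa|/2$ for all these $j$ if $t_0$ is large and $\delta_0$ is small.

*Step 1: shape and scale.* Let $j<J$ and $1/4\le s\le1$. Inequality (3.3) for $j+1$ gives $|2^jt\bar F(Q_{j+1}(s))-s/2|<\delta_j$. Comparing with (3.3) for $j$, and using monotonicity of $\bar F$, we obtain
$$Q_j(s/2+2\delta_j)<Q_{j+1}(s)<Q_j(s/2-2\delta_j).$$
Hence
$$Q_{j+1}(s)=Q_j(s/2)+O(a_j\delta_j).\tag{3.4}$$
The function $s\mapsto Q_j(s/2)$ has shape $\xi_j$ and scale $2^{\xi_j}a_j$. So (3.2) yields $\xi_{j+1}=\xi_j+O(\delta_j)$ and $\log_2(a_{j+1}/a_j)=\xi_j+O(\delta_j)$. Since $\sum_{i<j}\delta_i=O(\delta_j)$, two summations give
$$\xi_j=\xi_0+O(\delta_j),\qquad a_j=2^{j\xi_0}a_0\,(1+O(\delta_j)).\tag{3.5}$$

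*Step 2: location.* Put $y_j:=b_j-Q_0(2^{-j})$. By (3.1) and (3.5),
$$Q_j(s)=Q_0(2^{-j}s)+y_j+O(a_j\delta_j),\qquad1/4\le s\le1 .$$
Take $s=1/2$ here and $s=1$ in (3.4). This gives $y_{j+1}-y_j=O(a_j\delta_j)$.

By (3.5), $a_j\delta_j\asymp a_0\delta\,2^{j(\xi_0+\kappa)}$. The exponent $\xi_0+\kappa$ has the sign of $\gamma+\kappa$ and is bounded away from $0$. Set $y:=y_0$ if $\gamma+\kappa>0$, and $y:=y_J$ if $\gamma+\kappa<0$. In either case, summing a geometric series gives $y_j-y=O(a_j\delta_j)$. Thus $Q:=Q_0+y$ satisfies
$$Q(2^{-j}s)=Q_j(s)+O(a_j\delta_j),\qquad 1/4\le s\le1,\quad0\le j\le J .$$

*Step 3: back to probabilities.* Since $-Q_j'\asymp a_j$ on $[1/16,2]$, we can write $Q(2^{-j}s)=Q_j(s')$ with $|s'-s|\le C_1\delta_j$. Apply (3.3) at $s'$, using $s\in[1/4,1-C_1\delta]$ for $j=0$ and $s\in[1/4,1/2]$ for $j\ge1$. The result is
$$t\bar F(Q(s))-s=O(\delta s^{1-\kappa}),\qquad 2^{-J-2}\le s\le1-C_1\delta .$$
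For smaller $s$, monotonicity shows that both terms on the left are $O(2^{-J})$, and $2^{-J}\le2(\delta/\delta_0)^{1/\kappa}$. Hence $Q_\theta(s):=Q((1-C_1\delta)s)$ has the required property.

Letting $\delta\downarrow\ell_\kappa(t)$ gives $d(t)\le2C\ell_\kappa(t)$, after enlarging $C$ if necessary. The last assertion follows because $x^{-\kappa}\ell_\kappa(tx)\le\ell_\kappa(t)$ for $x\ge1$. □

**Proof of Theorem 2.1(i).** Since $d_\kappa$ decreases in $\kappa$, we may assume $\kappa\ne-\gamma$. Apply Proposition 3.1 with $t=n/k$ and $\delta=d_\kappa(n/k)+1/k=O(k^{-1/2})$. As $\kappa<1/2$, we have $\delta^{1/\kappa}=o(\sigma_n)$. Therefore $\delta^{1/\kappa}\le\delta s^{1-\kappa}$ for $s\ge\sigma_n$ and large $n$. So (2.1) holds with $\lambda=1-\kappa$ and $\varepsilon_n\le2C\sqrt k\,\delta$, which proves the first two statements.

Now let $k_n$ be nondecreasing and put $t_m:=m/k_m$, so that $t_{m+1}\le2t_m$. By (3.1), $d(t')\le(t'/t)d(t)$ for $t'\ge t$. Given $t\ge t_n$, let $m\ge n$ be the largest index with $t_m\le t$. Then $t<2t_m$, and so $d(t)\le2d(t_m)$. Hence
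$$\sqrt{k_n}\,d_\kappa(t_n)\le2\sup_{m\ge n}\sqrt{k_m}\,d(t_m).\qquad\square$$

Conversely, (2.1) and monotonicity of $z_n$ show that every fit satisfies
$$\sqrt k\,d(n/k)\le\sqrt k\sup_{0<s\le s_0}|z_n(s)-s|\le s_0\varepsilon_n+o(1).\tag{3.6}$$

**Proof of Proposition 2.1.** Note that $\bar F(V(u))=e^{-u}$ for large $u$.

*Upper bound.* Put $K:=\log(32s_0)$, $\omega(u):=\sup_{|v|\le K}|\phi(u+v)-\phi(u)|\to0$ and $\theta:=(\phi(u),V'(u),V(u))$. For $s_0/32\le s\le2s_0$,
$$V(u-\log s)=V(u)+V'(u)\int_0^{-\log s}\exp\Big(\int_0^w\phi(u+v)\,dv\Big)dw=Q_\theta(s)+O(V'(u)\omega(u)).$$
Thus, for $s\in[s_0/16,s_0]$, the value $Q_\theta(s)$ lies between the two numbers $V(u-\log(s\pm C\omega(u)))$. It follows that
$$\ell(e^u)=O\Big(\sup_{|v|\le K}|\phi'(u+v)|\Big).$$

*Lower bound.* Put
$$p(u):=\log\frac{V(u+2)-V(u+1)}{V(u+1)-V(u)} .$$
By Cauchy's mean value theorem, $p(u)=\int_w^{w+1}\phi$ for some $w\in(u,u+1)$. So $p(u)=\phi(u')$ for some $u'\in[u,u+2]$.

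Suppose that $\theta=(\xi,a,b)$ satisfies $\sup_{0<s\le s_0}|e^u\bar F(Q_\theta(s))-s|<\delta$, with $\delta$ small and $u$ large. Then $\xi$ is close to $\gamma$ by Lemma 3.1, and $Q_\theta(s+\delta)<V(u-\log s)<Q_\theta(s-\delta)$ for $e^{-5}\le s\le1$. Hence $p(u)$ and $p(u+3)$ both equal $\xi+O(\delta)$. That is,
$$\xi=\phi(u')+O(\delta)=\phi(u'')+O(\delta),\qquad u\le u'\le u+2,\quad u+3\le u''\le u+5.\tag{3.7}$$
Letting $\delta\downarrow d(e^u)$, we obtain $\inf_{0\le v\le5}|\phi'(u+v)|=O(d(e^u))$.

(i) The index of regular variation is at most $0$, because $\phi$ converges. The two bounds, Potter's inequalities and Proposition 3.1 give the stated orders. (If $\kappa=-\gamma$, compare with a smaller $\kappa$.) The rest follows from Theorem 2.1(i) and (3.6).

(ii) Here $|\phi'|$ is eventually nonincreasing and integrable, so $u\phi'(u)\to0$. Thus $d_\kappa(t)=o(1/\log t)$, and Theorem 2.1(i) applies.

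(iii) Choose $n_i\uparrow\infty$ with $k_{n_i}\ge4^i\log^2n_i$ and $u_i:=\log(n_i/k_{n_i})\ge5$. Define
$$\phi(u):=\gamma+\sum_{i\ge1}k_{n_i}^{-1/2}u_i\,e^{-u/u_i},\qquad V(u):=\int_0^u\exp\Big(\int_0^w\phi\Big)dw .$$
The coefficients of the series are at most $2^{-i}$, so $\phi$ is smooth, convex and tends to $\gamma$. Let $F$ be the d.f. of $V(E)$ for a standard exponential $E$. On $[u_i,u_i+5]$ we have $|\phi'|\ge e^{-2}k_{n_i}^{-1/2}$. By the lower bound, $\sqrt k\,d(n/k)\not\to0$, and (3.6) excludes an unbiased fit. □

## 4 Penultimate Approximation to the Empirical Distribution Function

We use the following result of Csörgő et al. (1986); see also Mason and van Zwet (1987). On a suitable probability space there are i.i.d. uniform variables $U_i$, with empirical d.f.'s $H_n$, and Brownian bridges $B_n$ such that
$$\sup_{1/n\le u\le1-1/n}\frac{n^{1/8}\,|\sqrt n(H_n(u)-u)-B_n(u)|}{(u(1-u))^{3/8}}=O_P(1).$$
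Take $X_i:=F^\leftarrow(1-U_i)$, so that $X_i>x$ if and only if $U_i<\bar F(x)$. With an independent standard normal variable $N$, define for $0\le z\le n/k$
$$e_n(z):=\frac{\#\{i\le n:U_i<kz/n\}-kz}{\sqrt k},\qquad W_n(z):=\sqrt{\frac nk}\Big(B_n\Big(\frac{kz}n\Big)+\frac{kz}nN\Big).$$
Then $W_n$ is a Brownian motion. For every $\theta$,
$$Z_n(s;\theta)=e_n(\zeta)+\sqrt k(\zeta-s),\qquad\text{where }\zeta=\frac nk\bar F(Q_\theta(s)).\tag{4.1}$$

Put $r_n(z):=\sqrt z\,(kz)^{-1/8}+z\sqrt{k/n}$. The cited result gives
$$e_n(z)-W_n(z)=O_P(r_n(z))\quad\text{uniformly for }1/k<z\le2s_0.\tag{4.2}$$
Here and below, a uniform $O_P$ or $o_P$ statement refers to the supremum of the ratio. For fixed $K$, both $e_n$ and $W_n$ are $O_P(k^{-1/2})$ uniformly on $[0,K/k]$. In particular,
$$\sup_{0\le z\le2s_0}|e_n(z)-W_n(z)|\xrightarrow{P}0.\tag{4.3}$$
In the next two lemmas, $\bar s\in\{1,s_0\}$.

**Lemma 4.1.** *Let $\zeta_n\ge0$ be random functions with $\zeta_n(s)-s=O_P(\sqrt{s/k})$ uniformly on $[1/k,\bar s]$. Then $e_n(\zeta_n(s))=W_n(s)+O_P(r_n(s))$ uniformly on $[1/k,\bar s]$.*

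**Proof.** It suffices to argue on the event where $|\zeta_n(s)-s|\le B\sqrt{s/k}$ for all these $s$, with $B\ge1$ fixed. Put $K:=4B^2$.

If $1/k\le s\le K/k$, then $\zeta_n(s)\le2K/k$. Both $e_n(\zeta_n(s))$ and $W_n(s)$ are then $O_P(k^{-1/2})$, and $k^{-1/2}\le r_n(s)$.

If $s\ge K/k$, then $s/2\le\zeta_n(s)\le3s/2$. By (4.2), it remains to bound $W_n(\zeta_n(s))-W_n(s)$. Let $w$ be the modulus of continuity of Brownian motion on $[0,3]$, so that $Ew(h)\le Ch^{1/3}$. By scaling, the supremum of $|W_n(z)-W_n(s)|/r_n(s)$ over
$$2^j\le ks\le2^{j+1},\qquad|z-s|\le\min\big(s/2,\,B\sqrt{s/k}\big)$$
has expectation at most $2^{(j+1)/8}Ew(2B2^{-j/2})=O(2^{j/8-j/6})$. These bounds are summable over $j\ge0$. □

**Lemma 4.2.** *Let $\hat\theta_n$ be possibly random, and let $h_n(s)=O_P(\sqrt s)$ uniformly on $(0,\bar s]$. Suppose that $R_n:=Z_n(\cdot\,;\hat\theta_n)-W_n-h_n$ satisfies (2.2), and that*
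$$\lim_{c\downarrow0}\limsup_{n\to\infty}P\{X_{n,n}>Q_{\hat\theta_n}(c/k)\}=0.\tag{4.4}$$
*Then $R_n$ is negligible on $(0,\bar s]$.*

**Proof.** Let $q\in\mathcal Q$. Choose $c_n\to\infty$ so slowly that $c_n/k\to0$ and $q(s)\ge c_n^2\sqrt s$ on $(0,c_n/k]$. Since $\inf_sq(s)/\sqrt s>0$, the range $s\ge c_n/k$ is covered by (2.2).

On $(0,c_n/k]$, the functions $W_n/q$, $h_n/q$ and $\sqrt k\,s/q(s)$ tend to $0$ uniformly in probability. It remains to consider $N_n(s)/(\sqrt k\,q(s))$, where $N_n(s):=n\bar F_n(Q_{\hat\theta_n}(s))$ is nondecreasing in $s$.

By (4.4), $N_n$ vanishes on $(0,1/(c_nk)]$ with probability tending to $1$. By (2.2), $N_n(c_n/k)=O_P(c_n)$. For $1/(c_nk)\le s\le c_n/k$ we have $\sqrt k\,q(s)\ge c_n^{3/2}$, so the ratio is $O_P(c_n^{-1/2})$ there. □

**Proof of Theorem 2.1(ii).** Lemma 3.1 gives $\gamma_n\to\gamma$. By (4.1) and Lemma 4.1 with $\zeta_n=z_n$, we have $R_n=O_P(r_n)$ uniformly on $[1/k,s_0]$. This implies (2.2). By (2.1),
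$$kz_n(\sigma_n)\to0,\qquad kz_n(c/k)\to c\quad\text{locally uniformly in }c>0.\tag{4.5}$$
Since $P\{X_{n,n}>Q_{\theta_n}(s)\}\le kz_n(s)$, condition (4.4) holds. Apply Lemma 4.2 with $h_n=\mu_n$. □

**Proof of Theorem 2.1(iii).** Here $W_n$ denotes arbitrary Brownian motions. For fixed $c>0$ we have $\sqrt kZ_n(c/k;\theta_n)\ge-c$ and $\sqrt k\mu_n(c/k)\to0$, while $\sqrt kW_n(c/k)$ is $N(0,c)$ distributed. So $\sqrt kR_n(c/k)$ does not tend to $0$ in probability.

Now suppose $\sup|R_n|/q\xrightarrow{P}0$ for some weight $q$. By (4.5), with probability tending to $1$ we have $R_n(s)=-W_n(s)-\sqrt k\,s$ for all $s<\sigma_n$. So for each $\epsilon>0$ there is an $n$ with
$$P\Big\{\limsup_{s\downarrow0}|W_n(s)+\sqrt k\,s|/q(s)\le\epsilon\Big\}>0 .$$
By the Cameron–Martin theorem, the probability stays positive when the drift is removed. By Blumenthal's zero–one law it then equals $1$. Hence $W(s)/q(s)\to0$ a.s., that is, $q\in\mathcal Q$. □

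**Proof of Theorem 2.2.** The "if" parts follow from Theorem 2.1 with $q\equiv1$.

For the converses, enlarge the probability space so that $X_i=F^\leftarrow(1-U_i)$ for i.i.d. uniform $U_i$. Then (4.1) holds, and $\sup_{z\le2s_0}|e_n(z)|=O_P(1)$ by (4.3), because this statement involves only the law of $e_n$.

(i) The number of observations above $Q_{\theta_n}(s_0)$ is $ks_0+O_P(\sqrt k)$. The number of $U_i$ below $2s_0k/n$ is $2ks_0+O_P(\sqrt k)$. Hence $z_n(s_0)\le2s_0$ with probability tending to $1$. On this event, (4.1) gives
$$\sqrt k\,d(n/k)\le\sup_{s\le s_0}|Z_n(s;\theta_n)|+\sup_{z\le2s_0}|e_n(z)|=O_P(1).$$

(ii) As in (i), $z_n(s_0)\le2s_0$ for large $n$. For any $s_n\in(0,s_0]$, (4.1) gives
$$\sqrt k\,(z_n(s_n)-s_n)=\big[W_n(s_n)-e_n(z_n(s_n))\big]+o_P(1).$$
The left side is nonrandom, and the bracket is centered and bounded in $L^2$. By uniform integrability, the left side tends to $0$. As $s_n$ was arbitrary, $\sqrt k\,d(n/k)\to0$. □

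**Proof of Corollary 2.1.** Write $z=t\bar F(b(t)+a(t)g_\gamma(s))$ and $m=\max(s,z)$. For all $\gamma$ and $\rho$, Proposition 3.2 of DHL with $\epsilon=1/4$ yields
$$z-s=A(t)\big(\Psi(s)+o(m^{3/4})\big)\quad\text{uniformly for }0<s\le s_0,\text{ as }t\to\infty .$$
So $d(t)=O(|A(t)|)$. As $|A|$ is regularly varying with index $\rho\le0$, Potter's inequalities give $d_\kappa(t)=O(|A(t)|)$.

Now let $t=n/k$ and $s\ge\sigma_n$. Then
$$|z-s|\le Ck^{-1/2}m^{3/4}\le Ck^{-1/2}\sigma_n^{-1/4}m=o(m),$$
so $m\le2s$ for large $n$. Thus $\mu_n(s)=\sqrt kA(n/k)\Psi(s)+o(s^{3/4})$ on $[\sigma_n,s_0]$, and $(\theta_n^0)$ is a fit. On $(0,\sigma_n)$ we have $\mu_n=0$ and $\Psi(s)=O(\sigma_n^{1/4}\sqrt s)$. Hence $\mu_n-\sqrt kA(n/k)\Psi$ is $o(\sqrt s)$ uniformly on $(0,s_0]$, and Theorem 2.1(ii) completes the proof. □

## 5 Estimated Parameters and Test Statistics: Proofs

In this section $(\theta_n)$ is an unbiased fit and (2.5) holds. Fix $\nu$ with $0<\nu<\min(1/8,\lambda-1/2)$, and also $\nu<\gamma+1/2$ if $\gamma>-1/2$. For an arbitrary location estimator $\hat b_n$ define
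$$M_n(s):=\sqrt k\,s^{1+\gamma_n}\frac{Q_{\theta_n}(s)-Q_{\hat\theta_n}(s)}{a_n},\qquad D_n:=\sqrt k\,\frac{Q_{\hat\theta_n}(x_\gamma)-Q_{\theta_n}(x_\gamma)}{a_n}.$$
For $\gamma>-1/2$ we have $D_n=\beta_n$. For $\gamma\le-1/2$, $D_n$ is the normalized difference of the two endpoints, which are finite with probability tending to $1$.

**Lemma 5.1.** *Uniformly on $(0,1]$,*
$$M_n(s)=L_n(s)-D_ns^{1+\gamma_n}+o_P(s^{1/2+\nu}),\qquad L_n(s)=O_P(s^{1/2+\nu}).$$

**Proof.** We have
$$M_n(s)+D_ns^{1+\gamma_n}=s^{1+\gamma_n}\int_{x_\gamma}^s\sqrt k\Big(\frac{\hat a_n}{a_n}x^{-\hat\gamma_n-1}-x^{-\gamma_n-1}\Big)dx .$$
Let $\epsilon>0$. By the mean value theorem, the integrand equals $x^{-\gamma-1}(\alpha_n-\Gamma_n\log x+o_P(x^{-\epsilon}))$, and $s^{\gamma_n}=s^\gamma(1+o(s^{-\epsilon}))$, both uniformly on $(0,1]$. For small $\epsilon$, the choice of $x_\gamma$ and $\nu$ gives
$$s^{1+\gamma-\epsilon}\Big|\int_{x_\gamma}^sx^{-\gamma-1-\epsilon}dx\Big|=O(s^{1/2+\nu}).$$
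Both assertions follow. □

**Lemma 5.2.** *(i) If $M_n(s)=O_P(\sqrt s)$ uniformly on $[1/k,1]$, then uniformly on this interval*
$$Z_n(s;\hat\theta_n)=W_n(s)+M_n(s)+O_P\big(r_n(s)+\varepsilon_ns^\lambda\big).$$
*(ii) If $\sqrt kM_n(c/k)\xrightarrow{P}0$ for every $c>0$, then (4.4) holds.*

**Proof.** Put $\zeta_n(s):=(n/k)\bar F(Q_{\hat\theta_n}(s))$ and $E(s):=M_n(s)/(\sqrt k\,s)$. If $|E(s)|$ is small, the equation $g_{\gamma_n}(x)=-E(s)$ has a solution $x=1+E(s)+O(E(s)^2)$. By (3.1), $Q_{\hat\theta_n}(s)=Q_{\theta_n}(sx)$, so
$$\zeta_n(s)=z_n(y),\qquad y=s+k^{-1/2}M_n(s)+O\big(M_n(s)^2/(ks)\big).\tag{5.1}$$

(i) Argue on the event where $|M_n(s)|\le B\sqrt s$ on $[1/k,1]$. If $K=K(B)$ is large and $K/k\le s\le1$, then (5.1) applies and $s/2\le y\le\min(2s,s_0)$. By (2.1),
$$\sqrt k\,(\zeta_n(s)-s)=M_n(s)+O\big(k^{-1/2}+\varepsilon_ns^\lambda\big).$$
For $1/k\le s\le K/k$, monotonicity gives $0\le\zeta_n(s)\le\zeta_n(K/k)=O(1/k)$, so the same formula holds there. Now use (4.1) and Lemma 4.1.

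(ii) By (5.1) and (4.5), $k\zeta_n(c/k)\xrightarrow{P}c$. Hence the probability in (4.4) is at most $P\{n\min_iU_i<2c\}+o(1)\le2c+o(1)$. □

Next we need the upper order statistics. Let $U_{1,n}\le\dots\le U_{n,n}$ be the ordered $U_i$, and put
$$v_j:=j/k,\qquad S_j:=(n/k)U_{j,n},\qquad\tau_j:=\sqrt k\,(v_j-S_j).$$

**Lemma 5.3.** *With probability tending to $1$, $X_{n-j+1,n}=Q_{\theta_n}(Y_j)$ for $1\le j\le k$, where $Y_j=O_P(v_j)$. Uniformly in these $j$,*
$$\sqrt k\,v_j^{1+\gamma_n}\frac{X_{n-j+1,n}-Q_{\theta_n}(v_j)}{a_n}=\tau_j+o_P(v_j^\lambda)+O_P\Big(\frac{\tau_j^2}{\sqrt k\,v_j}\Big).$$
*Moreover, $\max_{j\le k}|\tau_j-W_n(v_j)|\xrightarrow{P}0$ and $0\le E\tau_i\tau_j\le2\min(v_i,v_j)$.*

**Proof.** We have $X_{n-j+1,n}>Q_{\theta_n}(s)$ if and only if $S_j<z_n(s)$. With probability tending to $1$, $z_n(\sigma_n)<S_1$ and $S_k<z_n(s_0)$. On this event the $Y_j$ exist in $[\sigma_n,s_0)$ and satisfy $z_n(Y_j)\le S_j\le z_n(Y_j+)$. By (2.1),
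$$\sqrt k\,|Y_j-S_j|\le\varepsilon_nY_j^\lambda .$$
Since $k^{-1/2}\sigma_n^{\lambda-1}\to0$, the ratios $Y_j/S_j$ tend to $1$ uniformly.

The representation of uniform order statistics by sums of exponential variables, together with the strong law of large numbers, gives $\max_{j\le k}(S_j/v_j+v_j/S_j)=O_P(1)$. The expansion now follows by applying the mean value theorem to $g_{\gamma_n}(Y_j)-g_{\gamma_n}(S_j)$ and Taylor's formula to $g_{\gamma_n}(S_j)-g_{\gamma_n}(v_j)$.

Next, $\tau_j=e_n(S_j)+k^{-1/2}$ a.s. So (4.3) gives first $\max_j|S_j-v_j|\xrightarrow{P}0$ and then the approximation by $W_n(v_j)$. Finally, $0\le j-nEU_{j,n}\le1$ and $0\le n^2\operatorname{Cov}(U_{i,n},U_{j,n})\le\min(i,j)$, which gives the moment bound. □

Put
$$I_n:=\frac1k\sum_{j=1}^kv_j^{2\gamma_n}\asymp\int_{1/k}^1x^{2\gamma_n}dx .$$
We shall use Hardy's inequality in the form $\sum_{i,j}f_if_j/\max(i,j)\le4\sum_jf_j^2$, and its integral analogue.

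**Lemma 5.4.** *Let $\hat b_n=\check b_n$. Then $D_n=O_P(I_n^{-1/2})$ for every $\gamma$. If $\gamma>-1/2$, then*
$$D_n=(1+2\gamma)\int_0^1s^{\gamma-1}\big(W_n(s)+L_n(s)\big)ds+o_P(1).$$

**Proof.** By the definition of $\check b_n$,
$$\sum_jv_j^{2\hat\gamma_n}\big(X_{n-j+1,n}-Q_{\hat\theta_n}(v_j)\big)=0 .$$
Write $v_j^{2\hat\gamma_n}=\pi_jv_j^{2\gamma_n}$, where $\pi_j=1+O_P(k^{-1/2}\log k)$ uniformly. Lemmas 5.1 and 5.3 turn the equation into
$$D_nI_n(1+o_P(1))=\frac1k\sum_j\pi_jv_j^{\gamma_n-1}\Big[\tau_j+L_n(v_j)+o_P(v_j^{1/2+\nu})+O_P\Big(\frac{\tau_j^2}{\sqrt k\,v_j}\Big)\Big].$$
Put $J_n:=k^{-1/2}\sum_jv_j^{\gamma_n}/j$. The Cauchy–Schwarz inequality gives
$$\frac1k\sum_jv_j^{\gamma_n-1/2+\nu}=O(\sqrt{I_n}),\qquad\frac1k\sum_jv_j^{\gamma_n-1/2}=O(\sqrt{I_n\log k}),\qquad J_n=O(\sqrt{I_n}).$$
Together with $E\tau_j^2\le2v_j$, these bounds yield
$$D_nI_n(1+o_P(1))=\frac1k\sum_jv_j^{\gamma_n-1}\big(\tau_j+L_n(v_j)\big)+o_P(\sqrt{I_n})+O_P(J_n).\tag{5.2}$$
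The terms with $L_n$ contribute $O_P(\sqrt{I_n})$. By Lemma 5.3 and Hardy's inequality,
$$E\Big(\frac1k\sum_jv_j^{\gamma_n-1}\tau_j\Big)^2\le\frac2k\sum_{i,j}\frac{v_i^{\gamma_n}v_j^{\gamma_n}}{\max(i,j)}\le8I_n .$$
This proves the first assertion.

Let $\gamma>-1/2$. Then $I_n\to1/(1+2\gamma)$, and $J_n\le k^{-1/2}\max(1,k^{-\gamma_n})(1+\log k)\to0$. The summands in (5.2) with $v_j\le\epsilon$ contribute $O_P(\epsilon^\nu)$, uniformly in large $n$, and so does the integral over $(0,\epsilon]$. By Lemma 5.3, the remaining sum differs from $\int_\epsilon^1s^{\gamma-1}(W_n+L_n)\,ds$ by $o_P(1)$. Let $\epsilon\downarrow0$. □

At $\gamma_n=-1/2$, Lemma 5.4 gives the rate $(k\log k)^{-1/2}$ for the normalized endpoint. The same rate occurs for likelihood estimators in parametric models (Smith (1985)).

**Proof of Proposition 2.2.** (i) By Lemma 5.1, $M_n(s)=L_n(s)-\beta_ns^{1+\gamma}+o_P(s^{1/2+\nu})$, and this is $O_P(s^{1/2+\nu})$ uniformly on $(0,1]$. So Lemma 5.2 gives (2.2) and (4.4), and Lemma 4.2 applies.

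(ii) We distinguish three cases.

*Case $\gamma>-1/2$.* Here $P\{b_n^*=\check b_n\}\to1$. Combine part (i) with Lemma 5.4.

For the other two cases put $m_n(s):=s^{1/2+\gamma_n}I_n^{-1/2}$. Whenever $D_n=O_P(I_n^{-1/2})$, Lemma 5.1 gives
$$s^{-1/2}\big(M_n(s)-L_n(s)\big)=O_P(m_n(s))+o_P(s^\nu)\quad\text{uniformly on }(0,1].\tag{5.3}$$

*Case $\gamma=-1/2$.* First take $\hat b_n=\check b_n$, so that (5.3) holds by Lemma 5.4. Fix $T>0$. For large $n$ and any $s\in[1/k,1]$, one of the intervals $[se^{-T},s]$ and $[s,se^T]$ lies in $[1/k,1]$. Therefore
$$m_n(s)^{-2}\asymp\int_{1/k}^1(x/s)^{1+2\gamma_n}\frac{dx}x\ge Te^{-|1+2\gamma_n|T}\to T .$$
As $T$ is arbitrary, $\sup_{[1/k,1]}m_n\to0$. Also $m_n(c/k)=c^{1/2+\gamma_n}m_n(1/k)\to0$ for each $c>0$. Thus both parts of Lemma 5.2 apply, and Lemma 4.2 with $h_n=L_n$ proves the assertion for $\check b_n$.

The event $b_n^*\ne\check b_n$ requires $\hat c_n>0$ and $X_{n,n}>Q_{\hat\theta_n}(\hat c_n/k)$. Since $\hat c_n\xrightarrow{P}0$, its probability tends to $0$ by (4.4).

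*Case $\gamma<-1/2$.* Now $I_n\asymp k^{-1-2\gamma_n}$, $m_n(s)\asymp(ks)^{1/2+\gamma_n}$ and $\hat c_n\xrightarrow{P}-1/2-\gamma>0$. If the location is the second entry of the maximum in (2.6), then by Lemma 5.3
$$D_n=\sqrt k\Big(\frac{Y_1^{-\gamma_n}}{\gamma_n}-\frac{\hat a_n}{a_n}\,\frac{(\hat c_n/k)^{-\hat\gamma_n}}{\hat\gamma_n}\Big)=O_P(k^{1/2+\gamma_n})=O_P(I_n^{-1/2}).$$
Lemma 5.4 gives the same bound for the first entry, so (5.3) holds for $b_n^*$. The function $m_n$ is bounded on $[1/k,1]$ and tends to $0$ uniformly on $[c_n/k,1]$. Hence Lemma 5.2(i) yields (2.2).

By construction, $X_{n,n}\le Q_{\hat\theta_n}(\hat c_n/k)$ whenever $\hat c_n>0$. This gives (4.4), and Lemma 4.2 completes the proof. □

**Proof of Theorem 2.3.** Let $\eta>0$, and take $q(s)=s^{1/2-\epsilon}$ with $0<\epsilon<\min(\eta,1)/2$. Then $q\in\mathcal Q$, $\sup_{(0,1]}|\Xi_n|/q=O_P(1)$ and $\int_0^1q^2(s)s^{\eta-2}ds<\infty$. So the first assertion follows from (2.3).

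For the second, recall that $D_n=O_P(I_n^{-1/2})$ in all cases. By Lemmas 5.1 and 5.2, uniformly on $[1/k,1]$,
$$Z_n(s;\hat\theta_n)=W_n(s)-D_ns^{1+\gamma_n}+O_P\big(\sqrt s\,f_n(s)\big),\qquad f_n(s):=(ks)^{-\nu}+s^\nu .$$
The integrals $\int_{1/k}^1(f_n+f_n^2)\,ds/s$ are bounded. Hence the last two terms have norm $O_P(1)$ in $L^2([1/k,1],s^{-2}ds)$. Their inner products with $W_n$ are also $O_P(1)$, because $E|W_n(s)|\le\sqrt s$ and, by Hardy's inequality,
$$E\Big(\int_{1/k}^1s^{\gamma_n-1}W_n(s)\,ds\Big)^2\le4\int_{1/k}^1s^{2\gamma_n}ds=O(I_n).$$
Therefore
$$T_{n,0}=\int_0^{\log k}e^uW_n(e^{-u})^2du+O_P(1).$$

The Gaussian process $e^{u/2}W_n(e^{-u})$ has covariance $e^{-|u-v|/2}$. So the integral is distributed as $\sum_i\lambda_{n,i}\chi_i^2$, with independent $\chi^2_1$ variables and with the eigenvalues $\lambda_{n,i}$ of this kernel on $[0,\log k]$. These satisfy
$$\sum_i\lambda_{n,i}=\log k,\qquad\sum_i\lambda_{n,i}^2\sim2\log k,\qquad\max_i\lambda_{n,i}\le\int_{\mathbb R}e^{-|u|/2}du=4 .$$
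Lyapunov's central limit theorem gives the result. □

**Proof of Corollary 2.2.** By Lemma 5.3, for $i=1,2,4$,
$$\sqrt k\Big(\frac{x_i-b_n}{a_n}-g_{\gamma_n}(1/i)\Big)=i^{1+\gamma}W_n(1/i)+o_P(1).$$
Apply the smooth, affinely equivariant map (3.2). Up to $o_P(1)$, the pair $(\Gamma_n,\alpha_n)$ is then a linear function of $W_n(1),W_n(1/2),W_n(1/4)$, with coefficients continuous in $\gamma$. In particular (2.5) holds.

Let $L^{(\gamma)}$ be the function $L_n$ formed with these linear combinations of a fixed Brownian motion $W$, and put $\Xi^{(\gamma)}:=P_\gamma(W+L^{(\gamma)})$. By Theorem 2.3, $T_{n,\eta}\xrightarrow{d}\|\Xi^{(\gamma)}\|^2$, where the norm is that of $L^2((0,1],s^{\eta-2}ds)$.

The element $\Xi^{(\gamma)}$ is centered Gaussian. It is nonzero, since it differs from $W$ by a smooth function. So the d.f. of $\|\Xi^{(\gamma)}\|^2$ is continuous, and strictly increasing on $(0,\infty)$. It remains to show that $\gamma\mapsto\Xi^{(\gamma)}$ is continuous in probability.

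On $(-\infty,-1/2]$ and on $(-1/2,\infty)$ this follows by dominated convergence. Let $\gamma\downarrow-1/2$. For $-1/2<\gamma<0$, the operator $P_\gamma$ annihilates $s^{1+\gamma}$, so we may replace $x_\gamma$ by $0$ in $L^{(\gamma)}$. After this change, $L^{(\gamma)}\to L^{(-1/2)}$ in norm, and $\int_0^1x^{\gamma-1}L^{(\gamma)}(x)\,dx$ stays bounded. The norm $\|s^{1+\gamma}\|$ also stays bounded. Finally, by Hardy's inequality,
$$E\Big((1+2\gamma)\int_0^1x^{\gamma-1}W(x)\,dx\Big)^2\le4(1+2\gamma)\to0 .$$
Hence $\Xi^{(\gamma)}\to\Xi^{(-1/2)}$ in probability, and $c_{p,\eta}$ is continuous on $\mathbb R$. The rejection probabilities now follow from $\hat\gamma_n\xrightarrow{P}\gamma$ and Theorem 2.3. □
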